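# A short analysis of the successive approximation algorithm for the multiple knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The successive approximation algorithm for the multiple knapsack problem fills the knapsacks from the smallest to the largest, each with a most profitable set of remaining items. Wang and Xing determined its worst-case ratio for two and for three knapsacks of arbitrary given capacities. We give a much shorter proof of their full classification, including tightness. The main simplification is a single argument for three knapsacks whose two largest capacities are equal, which gives the ratios 7/10, 8/11 and 3/4 as values of one formula. We also show that for $m$ knapsacks the smallest worst-case ratio over all choices of capacities is $m/(2m-1)$.

**Keywords** Multiple knapsack problem · Approximation algorithm · Worst-case analysis

## 1 Introduction

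An instance of the multiple knapsack problem (MKP) consists of $n$ items, with positive weights $w_j$ and profits $p_j$, and $m$ knapsacks with capacities $c_1,\dots,c_m$. One seeks disjoint sets of items, one fitting into each knapsack, of maximum total profit. The case $m=1$ is the 0-1 knapsack problem (KP).

MKP has a PTAS, but unless P = NP it has no FPTAS, even with two equal knapsacks (Chekuri and Khanna 2005). KP is easier: it has an FPTAS (Ibarra and Kim 1975) and exact algorithms that work well in practice (see Kellerer et al. 2004). This suggests attacking MKP by solving one KP for each knapsack in turn. Chekuri and Khanna (2005) showed that, with an FPTAS as the subroutine, this method obtains at least $(1-\epsilon)/2$ of the optimal profit in any order of the knapsacks.

Wang and Xing (2009) studied the nondecreasing order and found the exact worst-case ratios for $m=2$ and $m=3$. Their analysis consists of eleven theorems and twelve tight instances, and we know of no other proof of it. Its longest part concerns $c_2=c_3$, where four ranges of $c_1$ are treated separately, with nested case distinctions.

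This paper proves the same classification with three short lemmas and five instances. We bound the loss of the algorithm by the profit left over when the optimal solution is repacked. For $c_2=c_3$, we look at the heaviest of four pieces of the optimal solution, and this one comparison replaces the nested cases. The ratios 7/10, 8/11 and 3/4 then appear as $(t+5)/(t+8)$ for $t=2,3,4$, and one instance with parameter $t$ shows that all three are tight.

Several ingredients come from Wang and Xing (2009): the division of the optimal solution into nine pieces, the test of whether two residual pieces fit together (Lemma 3 below), and most of the individual repackings. Inequality (5) below refines their inequality (47), and our five instances are obtained by adapting and merging theirs. The shortening comes from the loss formulation, the heaviest-piece argument and the uniform use of (5). No result of their paper is assumed.

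Section 2 fixes the notation and states the classification. Section 3 proves it. Section 4 treats approximate KP subroutines and more than three knapsacks.

## 2 Preliminaries

### 2.1 Notations

Write $w(X)$ and $p(X)$ for the total weight and profit of a set $X$ of items.

**Successive approximation algorithm $H^m$:**

Step 1. Number the knapsacks so that $0<c_1\le\dots\le c_m$.

Step 2. For $i=1,\dots,m$, pack into knapsack $i$ a most profitable set $S_i$ of unpacked items with $w(S_i)\le c_i$.

Let $O_1,\dots,O_m$ be an optimal solution, with $w(O_j)\le c_j$ and total profit $z^*$. Put
$$P_i=p(S_i),\qquad z=P_1+\dots+P_m,\qquad L=z^*-z.$$
We call $L$ the *loss*. An inequality $aL\le bz$ with $a,b>0$ is equivalent to $z\ge \frac{a}{a+b}z^*$. For fixed capacities, the *worst-case ratio* is the infimum of $z/z^*$ over all sets of items with $z^*>0$.

A set $X$ is *admissible for* $i$ if $w(X)\le c_i$ and $X$ is disjoint from $S_1,\dots,S_{i-1}$. The set $S_i$ is admissible for $i$, and by Step 2,
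$$p(X)\le P_i\quad\text{whenever $X$ is admissible for $i$.}\tag{1}$$
Finally, let $R_j=O_j\setminus(S_1\cup\dots\cup S_{m-1})$. This set is admissible for every $i\ge j$.

### 2.2 Summary of results

The worst-case ratio of $H^2$ is 3/4 for equal capacities and 2/3 for unequal ones (Theorem 1). Table 1 gives the ratios of $H^3$. Each value is exact for every capacity vector in its row and for every rule of breaking ties in Step 2.

**Table 1** Worst-case ratios of $H^3$

| Case | Subcase | Ratio | Theorem |
|---|---|---|---|
| $c_1=c_2=c_3$ | | 3/4 | 2 |
| $c_1<c_2=c_3$ | $c_2\le\frac43c_1$ | 8/11 | 2 |
| | $\frac43c_1<c_2<3c_1$ | 7/10 | 2 |
| | $c_2\ge3c_1$ | 3/4 | 2 |
| $c_1=c_2<c_3$ | $c_3\ge2c_2$ | 5/7 | 3 |
| | $c_3<2c_2$ | 2/3 | 3 |
| $c_1<c_2<c_3$ | $c_1+c_2\le c_3$ or $2c_1\le c_2$ | 2/3 | 4 |
| | otherwise | 3/5 | 4 |

## 3 Successive approximation algorithm $H^m$

A *repacking* is a tuple $(X_1,\dots,X_m)$ in which $X_i$ is admissible for $i$. It *leaves* those items of the optimal solution that belong to no $X_i$.

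**Lemma 1** *If a repacking leaves the set $Y$, then $L\le p(Y)$.*

*Proof* By (1), $z^*\le\sum_i p(X_i)+p(Y)\le z+p(Y)$. □

**Lemma 2** *Let $\mu_j=\min_{i\ge j}P_i$. Then $L\le\mu_1+\dots+\mu_{m-1}\le\frac{m-1}{m}z$.*

*Proof* The repacking $(S_1,\dots,S_{m-1},R_m)$ leaves $R_1\cup\dots\cup R_{m-1}$, and $p(R_j)\le\mu_j$ by (1). The second inequality holds because $\mu_1\le\dots\le\mu_m$ and $\sum_j\mu_j\le z$. □

For tightness, we give instances with positive integer profits and describe one possible run $S_1,\dots,S_m$. This suffices for every tie-breaking rule. Indeed, take $0<\eta<1/n$ and add $\eta^i$ to the profit of each item of $S_i$. At step $i$, a competing set of smaller original profit gains less than 1. A competing set of equal original profit omits an item of $S_i$, so it falls behind by at least $\eta^i-n\eta^{i+1}>0$. The run is therefore forced, and its ratio tends to the original one as $\eta\to0$.

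In the instances, $\delta>0$ is sufficiently small in terms of the capacities.

### 3.1 The worst-case ratios of $H^2$

**Theorem 1** *The worst-case ratio of $H^2$ is $3/4$ if $c_1=c_2$, and $2/3$ if $c_1<c_2$.*

*Proof* Lemma 2 gives $2L\le z$ and $L\le P_2$. If $c_1=c_2$, both $O_1$ and $O_2$ are admissible for 1. Hence $z^*\le2P_1$, that is, $L\le P_1-P_2$. Adding $2L\le2P_2$ gives $3L\le z$. The next two instances show tightness.

**Instance 1** For two knapsacks of capacity $c$, take unit profits and weights $\frac25c,\frac25c,\frac35c,\frac35c$. All four items can be packed. The algorithm may take the two light items first, and then it packs only one more. The ratio is 3/4.

**Instance 2** For capacities $c<c'$, take unit profits and weights $x,\ c,\ c'-x$, with any $0<x<c$. All three items can be packed. No two fit into the smaller knapsack, so the algorithm may put the item of weight $x$ there. The other two do not fit together into the larger one. The ratio is 2/3. □

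### 3.2 The worst-case ratios of $H^3$

For $m=3$, split $O_j$ into the three pieces
$$A_j=O_j\cap S_1,\qquad B_j=O_j\cap S_2,\qquad R_j,$$
and put
$$T_j=A_j\cup B_j,\qquad Q_j=B_j\cup R_j.$$
The set $Q_j$ is disjoint from $S_1$, so it is admissible for 2 whenever $c_j\le c_2$. Lemma 2 gives
$$L\le2P_2,\qquad L\le P_i+P_j\quad(i\ne j).\tag{2}$$
Consequently,
$$2L\le z\quad\text{if $L\le P_k$ for some $k$.}\tag{3}$$

**Lemma 3** *Let $\{i,j,k\}=\{1,2,3\}$. If $L>\min\{P_k,P_3\}$, then $w(T_i\cup T_j)<c_i+c_j-c_3$.*

*Proof* If $w(R_i\cup R_j)\le c_3$, then $(S_1,S_2,R_i\cup R_j)$ leaves $R_k$, which gives $L\le p(R_k)\le\min\{P_k,P_3\}$. So $w(R_i\cup R_j)>c_3$. Subtract this from $w(O_i\cup O_j)\le c_i+c_j$. □

#### 3.2.1 Knapsacks 2 and 3 with the same capacity

**Theorem 2** *Let $c_2=c_3$. The worst-case ratio of $H^3$ is $3/4$ if $c_2\ge3c_1$. Otherwise it is*
$$\frac{t+5}{t+8},\qquad\text{where } t=\max\{2,\lfloor4c_1/c_2\rfloor\}\in\{2,3,4\}.$$

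*Proof* Scale the weights so that $c_2=c_3=1$. We always have
$$z^*\le p(S_1)+p(Q_1)+p(Q_2)+p(Q_3)\le2P_1+2P_2,$$
that is, $L\le P_1+P_2-P_3$. If $L\le P_3$, it follows that $3L\le z$. Then $z/z^*\ge3/4$, which is at least each claimed value.

Assume from now on that $L>P_3$. By Lemma 3,
$$w(T_1\cup T_2)<c_1,\qquad w(T_1\cup T_3)<c_1,\qquad w(T_2\cup T_3)<1.\tag{4}$$
Thus $Q_1\cup B_2\cup B_3$ weighs less than $3c_1$. If $c_1\le1/3$, then $(S_1,\ Q_1\cup B_2\cup B_3,\ R_2)$ is a repacking that leaves $R_3$, contrary to $L>P_3$. So only $c_1>1/3$ remains.

*Claim.* We have $L\le P_2$. If $c_1\ge3/4$, we also have $L\le p(O_1)$.

Consider a heaviest set among $A_2,A_3,B_2,B_3$. Since $O_2$ and $O_3$ may be interchanged, we can assume that it is $A_2$ or $B_3$.

- Suppose it is $A_2$. Then $w(Q_2\cup B_3)\le w(O_2)\le1$. The repacking $(S_1,\ Q_2\cup B_3,\ R_3)$ leaves $Q_1$, so $L\le p(Q_1)\le\min\{P_2,p(O_1)\}$.
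- Suppose it is $B_3$. Then $w(T_1\cup A_2\cup A_3)\le w(T_1\cup T_3)<c_1$. The repacking $(T_1\cup A_2\cup A_3,\ Q_3,\ R_1)$ leaves $Q_2$, so $L\le P_2$. Moreover, removing the heaviest of the four sets gives $w(T_2\cup A_3)\le\frac34w(T_2\cup T_3)<\frac34$. So if $c_1\ge3/4$, then $(T_2\cup A_3,\ Q_3,\ R_2)$ is a repacking, and it leaves $O_1$.

This proves the claim. By (4), the sets $T_1\cup T_2$ and $T_1\cup T_3$ are admissible for 1. Together they count $T_1$ twice, so
$$z^*\le2P_1-p(T_1)+p(R_1)+2P_3.$$
The claim gives $z^*=L+z\ge2L+P_1+P_3$. Therefore
$$2L\le P_1+P_3+p(R_1)-p(T_1).\tag{5}$$
We deduce that
$$(t+2)L\le3(P_1+P_3).\tag{6}$$

- For $t=2$, insert $p(R_1)\le\frac12(P_1+P_3)$ into (5).
- For $t=3$, we have $c_1\ge3/4$. Adding $L\le p(O_1)=p(R_1)+p(T_1)$ to (5) gives $3L\le P_1+3P_3$. Now add $2L\le2p(O_1)\le2P_1$.
- For $t=4$, we have $c_1=1$, so $T_2\cup T_3$ and $O_1$ are both admissible for 1. Hence $2L+P_1+P_3\le z^*\le2P_1+2P_3$, which is (6).

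Adding $3L\le3P_2$ to (6) gives $(t+5)L\le3z$, as required.

If $c_1\le1/3$, tightness follows from Instance 1 on knapsacks 2 and 3, since none of its items fits into knapsack 1. The next instance covers all $c_1>1/3$.

**Instance 3** Let $h=\min\{c_1,\frac12\}$, $u=\frac{3h-1}{2}-2\delta$ and $v=\frac{1-h}{2}$. Then $0<u<v$. The items are listed in Table 2.

**Table 2** Items of Instance 3

| Type | $t$ light items | 3 medium items | 3 heavy items |
|---|---|---|---|
| Weights | $u$ each | $v,\ v+\delta,\ v+\delta$ | $h,\ 1-h+\delta,\ 1-h+\delta$ |
| Profit of each | 1 | 1 | 2 |

Since $u+(v+\delta)+(1-h+\delta)=1$, knapsacks 2 and 3 can each hold profit 4. Knapsack 1 can then hold profit $t$: use the item of weight $h$, add the item of weight $v$ if $t\ge3$, and add a third light item if $t=4$. Thus $z^*\ge t+8$.

The algorithm may put the $t$ light items into knapsack 1. To see this, distinguish two ranges.

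- If $c_1\ge\frac12$, the light items fit because $tu<t/4\le c_1$. Every item weighs at least $\frac14-2\delta$ per unit of profit, and $t+1>4c_1$. So profit $t+1$ does not fit.
- If $c_1<\frac12$, then $t=2$ and $2u<h=c_1$. A set of profit at least 3 contains either a heavy item and another item, or three items of total weight at least $2u+v=\frac{5h-1}{2}-4\delta$. In both cases it weighs more than $h$.

The three medium items fit into knapsack 2, as $h>1/3$. A higher profit would need two heavy items, or one heavy and two medium items, and these weigh at least $1+\delta$. So the algorithm may take the medium items, after which knapsack 3 holds one heavy item. Thus $z=t+5$. □

#### 3.2.2 Only knapsacks 1 and 2 with the same capacity

**Theorem 3** *Let $c_1=c_2<c_3$. The worst-case ratio of $H^3$ is $5/7$ if $c_3\ge2c_2$, and $2/3$ otherwise.*

*Proof* Suppose that $L>P_1$. Lemma 3 gives $w(T_2\cup T_3)<c_2=c_1$. Then $(T_2\cup T_3,\ R_2,\ R_3)$ leaves $O_1$, so $L\le P_1$, a contradiction. Hence $L\le P_1$, and (3) gives the bound 2/3.

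If $c_3\ge2c_2$, then $(S_1,\ S_2,\ R_1\cup R_2)$ leaves $R_3$, so $L\le P_3$. Together with $L\le P_1$ and $L\le2P_2$, this gives $5L\le2z$. The next instance shows that both bounds are tight.

**Instance 4** Write $c=c_1=c_2$. Let $(y,q)=(c/2,\,2)$ if $c_3\ge2c$, and $(y,q)=(c_3/2,\,1)$ otherwise. Then $c/2\le y<c$ and $y\le c_3-y$. The items are listed in Table 3.

**Table 3** Items of Instance 4

| Item | 1, 2 | 3 | 4, 5 | 6 |
|---|---|---|---|---|
| Weight | $c-y-\delta$ | $y$ | $y+\delta$ | $c_3-y$ |
| Profit | 1 | 1 | 1 | $q$ |

The packing $\{1,4\},\{2,5\},\{3,6\}$ gives $z^*=5+q$.

If $q=2$, item 6 fits only into knapsack 3. Any three items weigh at least $2c-y-2\delta>c$, so the algorithm may put items 1 and 2 into knapsack 1. Any two of items 3–6 weigh more than $c$, so it may put item 3 into knapsack 2. In knapsack 3, item 6 fits with neither 4 nor 5, and items 4 and 5 fit together only if $q=2$. Thus $z=3+q$, and the ratio is 5/7 or 2/3, respectively. □

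#### 3.2.3 Knapsacks with different capacities

**Theorem 4** *Let $c_1<c_2<c_3$. The worst-case ratio of $H^3$ is $2/3$ if $c_1+c_2\le c_3$ or $2c_1\le c_2$, and $3/5$ otherwise.*

*Proof* The bound 3/5 is Lemma 2. For the bound 2/3, we use (3).

If $c_1+c_2\le c_3$, then $(S_1,\ S_2,\ R_1\cup R_2)$ leaves $R_3$, so $L\le P_3$.

If $2c_1\le c_2$, then $L\le P_2$. Otherwise Lemma 3 would give $w(B_3)<c_1$, hence $w(Q_1\cup B_3)<2c_1\le c_2$. The repacking $(S_1,\ Q_1\cup B_3,\ R_3)$ would leave $Q_2$, giving $L\le P_2$ after all.

Either condition implies $c_3>2c_1$. We can therefore use Instance 2 on knapsacks 2 and 3 with $c_1<x<\min\{c_2,c_3-c_1\}$. No item fits into knapsack 1, so 2/3 is tight. The last instance covers the remaining capacities.

**Instance 5** Since $c_2<2c_1$ and $c_3<c_1+c_2<2c_2$, we can choose $y$ with
$$\max\{c_2/2,\ c_3-c_2\}<y<\min\{c_1,\ c_3/2\}.$$
Let $x=c_1-y+\delta$. Take five items of unit profit, with weights
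$$x,\qquad y,\qquad c_1,\qquad c_2-x,\qquad c_3-y.$$
The packing $\{c_1\},\{x,c_2-x\},\{y,c_3-y\}$ gives $z^*=5$.

The last three items are heavier than $y$. Since $x+y>c_1$ and $2y>c_2$, no two items fit into knapsack 1, and no two of the last four fit into knapsack 2. So the algorithm may pack $x$ and then $y$. No two of the last three items fit into knapsack 3: we have $c_1+(c_2-x)=c_2+y-\delta>c_3$, and the item $c_3-y$ leaves room only for weight $y$. Thus $z=3$. □

## 4 Conclusion and extension

Theorems 1–4 give the worst-case ratio for every capacity vector with two or three knapsacks. The proof also covers approximate subroutines. Let $H^m_\epsilon$ be the algorithm that chooses each $S_i$ by a $(1-\epsilon)$-approximation algorithm for KP, where $0<\epsilon<1$. We recover Theorem 12 of Wang and Xing (2009).

**Theorem 5** *Let $m\in\{2,3\}$, and let $\rho$ be the worst-case ratio of $H^m$ for the given capacities. Then $H^m_\epsilon$ obtains profit at least $(1-\epsilon)\rho z^*$.*

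*Proof* Redefine $P_i=p(S_i)/(1-\epsilon)$, keeping $z=\sum_iP_i$ and $L=z^*-z$. Then (1) still holds. The bounds on $L$ in Sect. 3 use only (1) and the admissibility of the sets $S_i$. Hence $z\ge\rho z^*$, and the profit obtained is $(1-\epsilon)z$. □

Wang and Xing asked for error bounds with four or more knapsacks. Lemma 2 gives the best bound that depends only on $m$.

**Theorem 6** *For every $m$ and all capacities, $H^m$ obtains profit at least $\frac{m}{2m-1}z^*$. For the capacities $c_i=2-2^{1-i}$, its worst-case ratio equals $\frac{m}{2m-1}$.*

*Proof* The bound is Lemma 2. For the stated capacities, take unit profits, $m$ items of weight 1, and one item of weight $c_i/2$ for each $i<m$. Since $c_1=1$ and $c_{i+1}=1+c_i/2$, all $2m-1$ items can be packed.

Suppose that before step $i$ the algorithm has packed exactly the items $c_1/2,\dots,c_{i-1}/2$. Then at most one remaining item weighs $c_i/2$, and all others weigh more. So knapsack $i$ holds only one item, and for $i<m$ this may be the item $c_i/2$. Thus $z=m$. □

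We do not determine the worst-case ratio for each individual capacity vector when $m\ge4$.
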